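# Regeneration Times and Convergence Rates for the Sequential Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask what the regeneration times of a Gibbs sampler reveal about its convergence, when $n\ge3$ variables are updated in a fixed order. Suppose that one sweep satisfies a minorization condition, that the sampler regenerates from almost every starting point, and that the tour length $T$ has $E(\alpha^T)<\infty$ for some $\alpha>1$. Set

$$\rho_n(\alpha)=\Big(\cos\tfrac{\pi}{n}+\big(1-\cos\tfrac{\pi}{n}\big)\,\alpha^{-1/n}\Big)^n .$$

If the minorization constant is 1, as for tours between visits to a fixed state, then $k$ sweeps contract the $L^2$ distance to stationarity by the factor $2\rho_n(\alpha)^{k-1}$. For any minorization constant, the $L^2$ spectrum outside the disc of radius $\rho_n(\alpha)$ consists exactly of the roots of $E(\zeta^{-T})=1$ in that region. We also show that convergence at rate $1/\alpha$ in a $V$-norm implies $L^2$ convergence at rate $\rho_n(\alpha)$. In all three statements $\rho_n(\alpha)$ is best possible, for every $n$ and $\alpha$. A further explicit bound, not claimed to be sharp, depends only on $n$ and $\alpha$ and holds for every minorization constant.

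**Keywords.** Gibbs sampler; Deterministic scan; Regeneration time; Minorization condition; Drift condition; Numerical radius.

## 1. Introduction.

A one-step minorization condition cuts a run of a Markov chain into independent tours (Athreya and Ney, 1978; Nummelin, 1984; Mykland et al., 1995). The length of a tour can be controlled by studying a single copy of the chain. A coupling bound needs more, because two copies must visit the small set at the same time.

Rosenthal (1995, Section 4) asked whether the regeneration times alone give quantitative bounds on convergence, and pointed to periodicity as the obstacle. Elsewhere in that paper (Lemma 7), the fixed updating order of the Gibbs sampler is used to establish minorizations. We put these two themes together. Does the structure of the sequential Gibbs sampler remove the obstacle? If the tours have an exponential tail with a known exponent, how slowly can the sampler converge?

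For general chains the exponent alone says nothing. A renewal chain whose tours have length $1$ or $m$, with equal probabilities, has all exponential moments, yet its spectral gap is of order $m^{-3}$ (Baxendale, 2005, Section 3.1). The general bounds of Meyn and Tweedie (1994), Baxendale (2005) and Bednorz (2013) therefore also use the size of an exponential moment and an aperiodicity constant.

The tail exponent does bound the convergence rate for stochastically ordered chains (Lund and Tweedie, 1996), and for reversible chains with nonnegative spectrum (Baxendale, 2005; Jerison, 2019). The second class covers Gibbs samplers with two variables, through their marginal chains (Liu et al., 1994). With three or more variables there is in general no such reduction.

For those samplers, Chlebicka et al. (2023), Gaitonde and Mossel (2024) and Kwon et al. (2026) compare the $L^2$ spectral gaps of different scans. These results start from a gap, which drift and minorization need not provide for a non-reversible chain (Kontoyiannis and Meyn, 2012). Taghvaei and Mehta (2020) obtain a gap by imposing drift and minorization on the time-reversed chain as well.

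In this paper we find the function $\rho_n(\alpha)$ that replaces the two-variable rate $\rho_2(\alpha)=1/\alpha$. We assume no aperiodicity condition, no lower bound on the size of the small set, and nothing about the reversed chain.

Section 2 fixes the notation. In section 3 we turn a drift condition into an inequality for $L^2$ functions (Lemma 3), using a cyclic inequality for real numbers.

Section 4 contains the main results. Theorem 5 gives the rate $\rho_n(\alpha)$ when the minorization constant is 1. For an arbitrary constant, Theorem 6 gives an explicit bound, and Theorem 7 recovers the outer part of the spectrum from the distribution of the tour length.

In section 5 we construct Gibbs samplers which show that $\rho_n(\alpha)$ cannot be lowered. Section 6 gives a version that does not mention regenerations (Theorem 12). All proofs are in the Appendix.

**Remark.** Several of our tools are borrowed. Gibbs updates were treated as orthogonal projections by Amit (1991), and numerical ranges were applied to their products by Delyon and Delyon (1999). He et al. (2016) follow a sweep one update at a time, as we do. The use of short cycles as a substitute for reversibility appears in Mathieu (2006). The plan of Theorem 6, which combines a drift function with a local Poincaré inequality, comes from Bakry et al. (2008) and Taghvaei and Mehta (2020). In $V$-norms, the link between eigenvalues and roots of the renewal equation is known (Baxendale, 2005; Hervé and Ledoux, 2024). What Theorem 7 adds is the exact region in which this link holds in $L^2$.

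## 2. Tours of the Gibbs sampler.

Throughout, $n\ge3$, and $\pi$ is a probability distribution on a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ of standard Borel spaces. (In angles, $\pi$ has its usual meaning.) Let $P_i$ be the kernel that redraws coordinate $i$ from its conditional distribution given the others. The sequential Gibbs sampler $X^{(k)}$ has kernel $P=P_1P_2\cdots P_n$.

We write $\|\cdot\|$ for the norm of the complex space $L^2(\pi)$. On this space, $P_i$ is the orthogonal projection onto the subspace $H_i$ of functions that do not depend on coordinate $i$. Set

$$\|P^k\|_0=\sup\{\|P^kg\| : \|g\|\le 1,\ \pi(g)=0\},\qquad r(P)=\lim_{k\to\infty}\|P^k\|_0^{1/k}.$$

Thus $r(P)$ is the $L^2$ convergence rate. We also set

$$c=\cos(\pi/n),\qquad \theta_n(\alpha)=c+(1-c)\alpha^{-1/n},\qquad \rho_n(\alpha)=\theta_n(\alpha)^n .$$

Since $c\ge1/2$, the weighted inequality of arithmetic and geometric means gives

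$$\rho_n(\alpha)\ \ge\ \alpha^{-(1-c)}\ \ge\ \alpha^{-1/2}. \tag{1}$$

Suppose that for some set $R$, some $0<\epsilon\le1$ and some probability measure $Q$,

$$P(x,\cdot)\ \ge\ \epsilon\,Q(\cdot),\qquad x\in R. \tag{$*$}$$

Put $s=\epsilon1_R$ and $N(x,\cdot)=P(x,\cdot)-s(x)Q(\cdot)$. From the state $x$, the chain regenerates with probability $s(x)$, and its next state is then drawn from $Q$. Let $T\ge1$ be the first time at which the state has been drawn in this way, so that

$$\mathbf P_x(T>k)=N^k1(x),\qquad \mathbf P_x(T=k)=N^{k-1}s(x).$$

The *tour length* is $T$ for the chain started from $Q$. Our basic assumption is that, for some $\alpha>1$,

$$\mathbf P_\pi(T<\infty)=1\qquad\text{and}\qquad L=E_Q(\alpha^T)<\infty. \tag{$**$}$$

Let $\mu=E_Q(T)$ and $V(x)=E_x(\alpha^T)$. Conditioning on the first step gives $V=\alpha(s+NV)$. Hence

$$V\ge\alpha,\qquad NV\le\alpha^{-1}V,\qquad PV\le\alpha^{-1}V+Ls. \tag{2}$$

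Iterating the identity $\pi=\pi N+\pi(s)Q$ gives $\pi(s)=1/\mu$ and

$$\pi=\mu^{-1}\sum_{k\ge0}QN^k,\qquad\text{so that}\qquad Q\le\mu\pi\quad\text{and}\quad\pi(V)<\infty. \tag{3}$$

Our bounds are stated in $L^2$. They pass to total variation distance with constants that involve only regeneration times.

**Proposition 1.** *Assume $(*)$ and $(**)$. Suppose that $\|P^k\|_0\le Cr^k$ for all $k\ge0$, where $C\ge1$ and $1/\alpha\le r<1$. Then for any initial distribution $\nu$,*

$$\|\mathcal L(X^{(k)})-\pi\|_{\rm var}\ \le\ C\sqrt\mu\;E_\nu(\alpha^T)\;r^k .$$

## 3. From drift conditions to $L^2$ inequalities.

The formula for $\rho_n(\alpha)$ comes from the following inequality.

**Lemma 2.** *For $x_1,\dots,x_n\ge0$, with $x_{n+1}=x_1$,*

$$\sum_{i=1}^n x_ix_{i+1}\ \le\ c\sum_{i=1}^nx_i^2+n(1-c)\,(x_1x_2\cdots x_n)^{2/n}.$$

For $n=3$ this is a familiar consequence of Schur's inequality. We deduce the general case from an inequality of Lenhard (1961). Equality holds for constant sequences, and also for $x_i=\sin(i\pi/n)$. The examples of section 5 are built by mixing these two cases.

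A drift condition controls the geometric mean in Lemma 2, and this gives our main tool.

**Lemma 3.** *Suppose that $h\ge1$, that $\pi(h)<\infty$, and that $Ph\le\alpha^{-1}h$ almost everywhere outside a set $C$, where $\alpha>1$. Then for any $f_i\in H_i$, with $f_{n+1}=f_1$,*

$$\sum_{i=1}^n\int|f_if_{i+1}|\,d\pi\ \le\ \theta_n(\alpha)\sum_{i=1}^n\|f_i\|^2+n\big(\|1_Cf_1\|\,\|f_2\|\cdots\|f_n\|\big)^{2/n}.$$

The size of $h$ does not appear in this bound. As a first consequence, a slowly decaying function cannot be concentrated only where $h$ is large.

**Lemma 4.** *Suppose that $h\ge1$, that $\pi(h)<\infty$, and that $Ph\le\alpha^{-1}h+b$ almost everywhere, where $\alpha>1$ and $0\le b<\infty$. Let $g_1,g_2,\dots$ be unit vectors of $L^2(\pi)$ such that, as $t\to\infty$,*

$$\|Pg_t-\zeta g_t\|\to0\qquad\text{and}\qquad\|1_{\{h\le d\}}\,g_t\|\to0\quad\text{for every }d<\infty .$$

*Then $|\zeta|\le\rho_n(\alpha)$.*

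## 4. Convergence rates from regeneration times.

We begin with the case $\epsilon=1$. On a finite or countable space it is always available, since $R$ may be a single state.

**Theorem 5.** *Assume $(*)$ with $\epsilon=1$, and $(**)$. Then for all $k\ge1$,*

$$\|P^k\|_0\ \le\ 2\,\rho_n(\alpha)^{k-1}.$$

Some rounded values of $\rho_n(\alpha)$ follow, with the two-variable rate for comparison.

| | $n=2$ | $n=3$ | $n=4$ | $n=10$ |
|---|---|---|---|---|
| $\alpha=1.1$ | 0.909 | 0.954 | 0.973 | 0.995 |
| $\alpha=2$ | 0.500 | 0.721 | 0.826 | 0.968 |
| $\alpha\to\infty$ | 0 | 0.125 | 0.250 | 0.605 |

As $\alpha\downarrow1$ we have $-\log\rho_n(\alpha)\sim(1-c)\log\alpha$. For three variables and long tours, the loss of reversibility therefore costs a factor of 2 in the exponent.

For $\epsilon<1$, the exponent $\alpha$ still bounds the rate without any further information.

**Theorem 6.** *Assume $(*)$ and $(**)$. Then*

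$$\|P\|_0^2\ \le\ 1-\frac{1-\alpha^{-1/n}}{n+2\Lambda},\qquad\text{where}\qquad\Lambda=\min\big\{1/\epsilon,\ L,\ (2n)^n\alpha\big\}.$$

The last entry of the minimum gives a bound in terms of $n$ and $\alpha$ alone. For fixed $n$, the resulting gap is of order $\log\alpha$ as $\alpha\downarrow1$, as it is for two variables. The other two entries will usually be much smaller. For fixed $\alpha$ and bounded $\Lambda$ the gap is at least of order $n^{-2}$, which is the order of $1-\rho_n(\alpha)$.

If we know the distribution of the tour length, then $\rho_n(\alpha)$ reappears for every $\epsilon$.

**Theorem 7.** *Assume $(*)$ and $(**)$, and let $|\zeta|>\rho_n(\alpha)$. Then $\zeta$ belongs to the spectrum of $P$ on $L^2(\pi)$ if and only if $E_Q(\zeta^{-T})=1$. There are finitely many such $\zeta$, and each is an eigenvalue.*

By Theorem 6, the number 1 is not in the spectrum of $P$ on functions of mean zero. Since $r(P)$ is the spectral radius on that subspace, we obtain

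**Corollary 8.** *Assume $(*)$ and $(**)$. If the equation $E_Q(\zeta^{-T})=1$ has a root $\zeta\ne1$ with $|\zeta|>\rho_n(\alpha)$, then $r(P)$ equals the largest modulus of such a root. Otherwise $r(P)\le\rho_n(\alpha)$.*

**Remarks.**

1. A value of $\alpha$ can be found from a drift condition for one copy of the chain. If $\epsilon=1$, $h\ge1$, and $Ph\le\alpha^{-1}h$ outside $R$, then the usual supermartingale argument gives $L\le\alpha\,Q(h)$. For $\epsilon<1$, explicit exponents are given by Roberts and Tweedie (1999) and Jerison (2019, Theorem 1.7).
2. The proofs apply without change to any cycle of $n$ Gibbs updates of blocks of coordinates, even if the blocks overlap or repeat. In particular, a minorization for $P^{k_0}$ is handled by applying the theorems to the chain $P^{k_0}$ and its tours, with $nk_0$ in place of $n$.

## 5. Examples.

We now show that $\rho_n(\alpha)$ is best possible. The examples are ordinary Gibbs samplers on discrete product spaces, and we take the support of $\pi$ as the state space.

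One symbol, written $\star$, has a special role. It never occurs in the first coordinate, and $R$ is the set of states of the form $(x_1,\star,\dots,\star)$. Since a sweep begins by discarding $x_1$, condition $(*)$ holds on $R$ with $\epsilon=1$.

**Lemma 9.** *Let $\beta>1$ and $0<\lambda<\rho_n(\beta)$. There is $D<\infty$ such that, for every $k\ge1$, some finite Gibbs sampler of this form and some state $x_0$ satisfy*

(i) $E_x(\beta^T)<\infty$ *for all states* $x$;

(ii) $\pi(x_0)\ge e^{-D\sqrt k}$;

(iii) $\mathbf P_{x_0}\big(X^{(0)},\dots,X^{(k)}\notin R\big)\ge\lambda^ke^{-D\sqrt k}$.

Informally, the sampler moves along a long one-way corridor with exits leading to $R$. A very long tour must stand still for most of its updates, and this gives (i). A tour shorter than the corridor can keep moving, and this gives (iii).

**Example #1. A slow finite sampler.** Adding one state of suitable weight converts (iii) into an eigenvalue. The rate in Theorem 5 is therefore optimal even in total variation distance.

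**Theorem 10.** *Let $\alpha>1$ and $0<r<\rho_n(\alpha)$. There is an $n$-variable Gibbs sampler on a finite space, satisfying $(*)$ with $\epsilon=1$ and $(**)$, which has an eigenvalue $\zeta\ne1$ with $|\zeta|>r$. Moreover, for some $C>0$ and all $k$,*

$$\|QP^k-\pi\|_{\rm var}\ \ge\ C\,r^k .$$

**Example #2. Spectrum that the tours do not reveal.** We next join infinitely many of the samplers of Lemma 9, with very small weights. We say that a chain *converges at rate $1/\alpha$ in a $V$-norm* if there are a function $W\ge1$ with $\pi(W)<\infty$, and a constant $C$, such that for $\pi$-almost every $x$,

$$\sup_{|g|\le W}|P^kg(x)-\pi(g)|\ \le\ C\,W(x)\,\alpha^{-k},\qquad k\ge0. \tag{4}$$

**Theorem 11.** *Let $\alpha>1$ and $0<r<\rho_n(\alpha)$. There is an $n$-variable Gibbs sampler on a countable space which satisfies $(*)$ with $\epsilon=1$, $(**)$ and (4), and for which $\zeta=1$ is the only root of $E_Q(\zeta^{-T})=1$ with $|\zeta|>1/\alpha$, but which has $r(P)>r$.*

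The disc in Theorem 7 therefore cannot be made smaller.

## 6. A version without regenerations.

Arguments based on drift and minorization often end in a bound of the form (4). For a reversible chain, this bound implies $r(P)\le1/\alpha$ (Roberts and Tweedie, 2001). For the sequential Gibbs sampler, Chlebicka et al. (2023, Open Problem 1.3) asked whether it implies any gap. The following result gives the exact worst-case rate.

**Theorem 12.** *If an $n$-variable sequential Gibbs sampler satisfies (4), with $\alpha>1$, then $r(P)\le\rho_n(\alpha)$. The supremum of $r(P)$ over all such samplers equals $\rho_n(\alpha)$.*

## 7. Conclusions.

For a sequential Gibbs sampler with a one-sweep minorization, the number of variables and the tail exponent of the tours are enough to bound the convergence rate. When $\epsilon=1$ the best bound is $\rho_n(\alpha)$. When $\epsilon<1$, any rate slower than $\rho_n(\alpha)$ is determined exactly by the distribution of the tour length.

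We have not decided whether such slower rates occur. The best bound in terms of $n$ and $\alpha$ alone, over all $\epsilon$, lies between $\rho_n(\alpha)$ and the bound of Theorem 6.

## Appendix: Proofs.

**Proof of Proposition 1.** By (3) and the Cauchy–Schwarz inequality, $|Q(g)|\le\sqrt\mu\,\|g\|$. Taking $g=P^k(1_A-\pi(A))$ gives $\|QP^k-\pi\|_{\rm var}\le C\sqrt\mu\,r^k$. Also

$$\nu P^k=\nu N^k+\sum_{j=1}^k\mathbf P_\nu(T=j)\,QP^{k-j}.$$

The distance to $\pi$ is therefore at most

$$\mathbf P_\nu(T>k)+C\sqrt\mu\sum_{j=1}^k\mathbf P_\nu(T=j)\,r^{k-j}\ \le\ C\sqrt\mu\;E_\nu(r^{k-T}),$$

and $r^{-T}\le\alpha^T$. ∎

**Proof of Lemma 2.** The cyclic shift on $\mathbf C^n$ is unitary, and its eigenvalues are the $n$'th roots of unity. Hence for complex $y_j$ with $y_{n+1}=y_1$, and for either sign,

$$\operatorname{Re}\Big(e^{\pm\mathrm i\pi/n}\sum_jy_{j+1}\bar y_j\Big)\ \le\ c\sum_j|y_j|^2. \tag{5}$$

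Let $\phi_1,\dots,\phi_n$ be real numbers with sum $\pi$. We can choose $\psi_j$ with $\psi_{n+1}=\psi_1$ and $\psi_{j+1}-\psi_j=\phi_j-\pi/n$. Putting $y_j=x_je^{\mathrm i\psi_j}$ in (5) gives Lenhard's inequality

$$\sum_jx_jx_{j+1}\cos\phi_j\ \le\ c\sum_jx_j^2. \tag{6}$$

By continuity we may assume that all $x_j>0$. Set

$$\Gamma=(x_1\cdots x_n)^{2/n},\qquad t_j=\sin\frac{\pi}{2n}\,\sqrt{\frac{\Gamma}{x_jx_{j+1}}},\qquad\phi_j'=2\arcsin\big(\min(t_j,1)\big).$$

We claim that $\sum_j\phi_j'\ge\pi$. This is clear if some $t_j\ge1$. Otherwise it follows from Jensen's inequality, because the $t_j$ have geometric mean $\sin(\pi/2n)$ and $u\mapsto\arcsin(e^u)$ is convex for $u<0$.

We may thus choose $0\le\phi_j\le\phi_j'$ with sum $\pi$. Then

$$x_jx_{j+1}(1-\cos\phi_j)=2x_jx_{j+1}\sin^2(\phi_j/2)\ \le\ 2x_jx_{j+1}t_j^2=(1-c)\Gamma .$$

Summing over $j$ and adding (6) gives the result. ∎

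**Proof of Lemma 3.** Let $h_{n+1}=h$, and let $h_i=P_ih_{i+1}$ for $i=n,\dots,1$. These functions are integrable and at least 1. Set $w_i=h_{i+1}/h_i$. Neither $h_i$ nor $f_i$ depends on coordinate $i$, so

$$\int w_i|f_i|^2\,d\pi=\|f_i\|^2 .$$

Almost everywhere outside $C$ we have $w_1\cdots w_n=h/Ph\ge\alpha$. Write $\Gamma=|f_1\cdots f_n|^{2/n}$. The inequality of arithmetic and geometric means gives $n\Gamma\le\alpha^{-1/n}\sum_iw_i|f_i|^2$ there, and so

$$n\int_{\mathcal X\setminus C}\Gamma\,d\pi\ \le\ \alpha^{-1/n}\sum_i\|f_i\|^2 .$$

By Hölder's inequality, $\int_C\Gamma\,d\pi\le(\|1_Cf_1\|\,\|f_2\|\cdots\|f_n\|)^{2/n}$. Now apply Lemma 2 to the numbers $|f_i(x)|$ and integrate. ∎

**Proof of Lemma 4.** We may assume $\zeta\ne0$. Choose $z$ with $z^n=\zeta$, and set

$$f_i=z^{-(n+1-i)}P_i\cdots P_n\,g_t\ \in\ H_i .$$

These functions have bounded norms as $t\to\infty$, and $\|f_1-g_t\|\to0$. We have $P_if_{i+1}=zf_i$ for $i<n$, and $\|P_nf_1-zf_n\|\to0$. Therefore

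$$\sum_i\int f_{i+1}\bar f_i\,d\pi=z\sum_i\|f_i\|^2+o(1).$$

Fix $d$ so large that $\alpha_d=(\alpha^{-1}+b/d)^{-1}>1$. Outside $C=\{h\le d\}$ we have $Ph\le\alpha_d^{-1}h$, and $\|1_Cf_1\|\to0$. Lemma 3 gives

$$|z|\sum_i\|f_i\|^2\ \le\ \theta_n(\alpha_d)\sum_i\|f_i\|^2+o(1).$$

Since $\|f_1\|\to1$, we conclude that $|z|\le\theta_n(\alpha_d)$. Now let $d\to\infty$. ∎

**Proof of Theorem 5.** Write $\theta=\theta_n(\alpha)$. Let $\mathcal H$ be the Hilbert space of all $f=(f_1,\dots,f_n)$ with $f_i\in H_i$ and $\pi(f_i)=0$, with $\|f\|^2=\sum_i\|f_i\|^2$. Define a contraction $S$ on $\mathcal H$ by $(Sf)_i=P_if_{i+1}$, with indices modulo $n$.

We first show that

$$|\langle Sf,f\rangle|\le\theta\|f\|^2\qquad\text{whenever $f_1$ is almost everywhere constant on $R$.} \tag{7}$$

Let $\|f\|=1$ and $z=\langle Sf,f\rangle=\sum_j\int f_{j+1}\bar f_j\,d\pi$. If $\omega^n=1$, then replacing each $f_j$ by $\omega^jf_j$ preserves the hypotheses and multiplies $z$ by $\omega$. We may therefore assume that $z=|z|e^{\mathrm i\phi}$ with $|\phi|\le\pi/n$. Integrating (5), and then using the addition formula for the cosine, gives

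$$|z|\cos(\pi/n-|\phi|)\ \le\ c\ \le\ \cos\phi\,\cos(\pi/n-|\phi|).$$

Hence $|z|\le\cos\phi$. In particular $|z|\le1$ and $|z|^2\le\operatorname{Re}z$.

Let $a$ be the value of $f_1$ on $R$, and let $t=n|a|^2$. By (2) and (3), we may apply Lemma 3 to the functions $f_j-a$, with $h=V$ and $C=R$. The last term of that lemma vanishes. Since the $f_j$ have mean zero, we get $|z+t|\le\theta(1+t)$. On the other hand,

$$|z+t|^2=|z|^2+2t\operatorname{Re}z+t^2\ \ge\ |z|^2(1+t)^2 .$$

This proves (7).

Let $\mathcal K$ be the closure of $S^{n-1}\mathcal H$, which is invariant under $S$. The function $(S^{n-1}f)_1=Pf_n$ equals $Q(f_n)$ on $R$, because $\epsilon=1$. So (7) applies to every element of $\mathcal K$.

We now use Berger's power inequality (see Pearcy, 1966). For a bounded operator $A$ on a complex Hilbert space, with numerical radius $w(A)=\sup_{\|f\|=1}|\langle Af,f\rangle|$, it states that $w(A^m)\le w(A)^m$. Since $\|A^m\|\le2w(A^m)$ by polarization, the norm of $S^m$ on $\mathcal K$ is at most $2\theta^m$.

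Given $g$ with $\pi(g)=0$, take $f=(0,\dots,0,P_ng)$. Then $P^kg=(S^{nk-1}f)_1$, and so

$$\|P^kg\|\ \le\ \|S^{n(k-1)}S^{n-1}f\|\ \le\ 2\,\theta^{n(k-1)}\|g\| .\qquad ∎$$

**Proof of Theorem 6.** We treat each of the three possible values of $\Lambda$. Let $K=\infty$ for the first two, and let $K=2n\alpha^{1/n}$ for the third, so that in that case $\Lambda=K^n$.

*Step 1.* We construct integrable functions $h_1,\dots,h_n\ge1$, with $h_i$ not depending on coordinate $i$. With $h_{n+1}=V$ and $w_i=\min(h_{i+1}/h_i,K)$, they will satisfy, almost everywhere,

$$P_iw_i\le1\qquad\text{and}\qquad V/h_1\ge\alpha(1-\Lambda s). \tag{8}$$

If $K=\infty$, take $h_i=P_ih_{i+1}$, so that $h_1=PV$. By (2), $PV\le\alpha^{-1}V(1+Ls)$. This gives (8) for $\Lambda=L$. It also gives (8) for $\Lambda=1/\epsilon$, since $s=0$ outside $R$ and $1-\Lambda s=0$ on $R$.

If $K<\infty$, define recursively

$$h_i(x)=\inf\Big\{v>0:\ \int\min\big(h_{i+1}(y)/v,\,K\big)\,P_i(x,dy)\le1\Big\}.$$

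The integral is continuous and non-increasing in $v$. So $h_i$ is measurable, and the infimum is attained when it is finite. Also $1\le h_i\le P_ih_{i+1}$, and $h_i$ does not depend on coordinate $i$. It follows that $P_iw_i\le1$ almost everywhere.

For the second part of (8), fix $x$, and let $\sigma:\mathcal X\to[0,1]$ be a density of $s(x)Q$ with respect to $P(x,\cdot)$. Set

$$a_{n+1}=(1-\sigma)V,\qquad b_{n+1}=\sigma,\qquad a_i=P_ia_{i+1},\qquad b_i=K\,P_ib_{i+1}.$$

We claim that $(1-b_i)h_i\le a_i$ wherever $b_i<1$. This holds for $i=n+1$. If it holds for $i+1$, then for every constant $v>0$,

$$\min(h_{i+1}/v,\,K)\ \le\ a_{i+1}/v+Kb_{i+1}.$$

Indeed, this is trivial where $b_{i+1}\ge1$, and elsewhere the minimum is at most the weighted average $(1-b_{i+1})h_{i+1}/v+b_{i+1}K$. Applying $P_i$ shows that the integral defining $h_i$ is at most $a_i/v+b_i$. This proves the claim for $i$.

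At the point $x$ we have $a_1(x)=NV(x)\le\alpha^{-1}V(x)$ and $b_1(x)=\Lambda s(x)$. So (8) follows.

*Step 2.* Let $g\in L^2(\pi)$ be real. Adding a constant, we may assume that $Q(g)=0$. Set

$$\mathcal E=\|g\|^2-\|Pg\|^2=\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(Pg),$$

$$f_i=P_i\cdots P_n\,g,\qquad \Delta=\sum_{i=1}^{n-1}(f_{i+1}-f_i)^2 .$$

By Pythagoras' theorem, $\pi(\Delta)=\|f_n\|^2-\|f_1\|^2\le\mathcal E$. Since $f_1=Pg=Ng$, the Cauchy–Schwarz inequality gives $f_1^2\le(1-s)P(g^2)$. Hence $sf_1^2\le sP(g^2)\le P(g^2)-f_1^2$, and so $\pi(sf_1^2)\le\mathcal E$.

Define

$$A=\frac1n\sum_if_i^2,\qquad\Gamma=|f_1\cdots f_n|^{2/n},\qquad m=\min\big(\Gamma,\ 2\min_if_i^2\big).$$

We claim that

$$A-m\ \le\ (n-1)\Delta. \tag{9}$$

Apply Lemma 2 to the $2n$ numbers $|f_1|,\dots,|f_n|,|f_n|,\dots,|f_1|$. This gives $2n\big(1-\cos\frac{\pi}{2n}\big)(A-\Gamma)\le\Delta$. By concavity, $\sin\frac{\pi}{4n}\ge\frac1n\sin\frac\pi4$, so $1-\cos\frac{\pi}{2n}\ge n^{-2}$. Thus $A-\Gamma\le n\Delta/2$.

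Also, for any $j$ we have $f_i^2\le2f_j^2+2|i-j|\Delta$. Averaging over $i$ gives $A\le2f_j^2+(n-1)\Delta$. Together these prove (9).

*Step 3.* Almost everywhere,

$$\frac1n\sum_iw_if_i^2\ \ge\ \alpha^{1/n}(1-\Lambda s)\,m. \tag{10}$$

If some $w_i$ equals $K$, this holds because the left side is at least $2\alpha^{1/n}\min_if_i^2$. Otherwise $w_1\cdots w_n=V/h_1$. Then (10) follows from (8), the inequality of arithmetic and geometric means, and the fact that $y^{1/n}\ge y$ on $[0,1]$.

Integrating (10), and using $P_iw_i\le1$ and $m\le2f_1^2$, gives

$$\pi(m)\ \le\ \alpha^{-1/n}\pi(A)+2\Lambda\,\mathcal E .$$

Combine this with (9), and note that $\pi(A)\ge\|f_1\|^2\ge\operatorname{Var}_\pi(Pg)$. We obtain

$$(1-\alpha^{-1/n})\operatorname{Var}_\pi(Pg)\ \le\ (n-1+2\Lambda)\,\mathcal E .$$

Adding $(1-\alpha^{-1/n})\mathcal E$ to both sides gives $(1-\alpha^{-1/n})\operatorname{Var}_\pi(g)\le(n+2\Lambda)\mathcal E$. This is the stated bound for real $g$. The complex case follows by taking real and imaginary parts. ∎

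**Proof of Theorem 7.** Let $\Omega=\{\zeta:|\zeta|>\rho_n(\alpha)\}$, and let $Z$ be the set of roots in $\Omega$. By (1), $|\zeta|\sqrt\alpha>1$ on $\Omega$. The function $z\mapsto E_Q(z^T)$ is analytic and non-constant for $|z|<\alpha$, so $Z$ is finite.

Suppose that $\zeta\in Z$, and set $g(x)=E_x(\zeta^{-T})$. Then $|g|^2\le V$, so $g\in L^2(\pi)$. Also $Q(g)=1$, so $g\ne0$ by (3). Conditioning on the first step gives

$$\zeta g=s+Ng=Pg. \tag{11}$$

Thus $\zeta$ is an eigenvalue.

Now let $\zeta\in\Omega\setminus Z$, and suppose that there are unit vectors $g_t$ with $\|Pg_t-\zeta g_t\|\to0$. Since $0\le N\le P$, the operator $N$ is a contraction on $L^2(\pi)$. Iterating the relation $\zeta g_t=Ng_t+Q(g_t)s+o(1)$ gives, for each fixed $k$,

$$g_t=\zeta^{-k}N^kg_t+Q(g_t)\sum_{j=1}^k\zeta^{-j}N^{j-1}s+o(1)\qquad\text{in }L^2(\pi). \tag{12}$$

By the Cauchy–Schwarz inequality and (2),

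$$|N^kg_t|^2\ \le\ (N^k1)\,P^k(|g_t|^2)\ \le\ \alpha^{-k}\,V\,P^k(|g_t|^2). \tag{13}$$

With (3), this gives $|Q(N^kg_t)|\le\sqrt{\alpha^{-k}L\mu}$. Applying the bounded functional $Q$ to (12), we find

$$\Big|1-\sum_{j=1}^k\mathbf P_Q(T=j)\,\zeta^{-j}\Big|\ \limsup_t|Q(g_t)|\ \le\ (|\zeta|\sqrt\alpha)^{-k}\sqrt{L\mu}.$$

Let $k\to\infty$. Since $\zeta\notin Z$, it follows that $Q(g_t)\to0$.

Now (12) and (13) show that, for all $d$ and $k$,

$$\limsup_t\|1_{\{V\le d\}}\,g_t\|\ \le\ (|\zeta|\sqrt\alpha)^{-k}\sqrt d .$$

The left side is therefore zero. Lemma 4, with $h=V$ and $b=L$, gives $|\zeta|\le\rho_n(\alpha)$, a contradiction.

So $\Omega\setminus Z$ contains no approximate eigenvalue. Every boundary point of the spectrum of a bounded operator is an approximate eigenvalue. The set $\Omega\setminus Z$ is connected and contains points outside the spectrum, so it lies entirely outside the spectrum. ∎

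**Proof of Lemma 9.** Choose $0<p<\beta^{-1/n}$ so that $\theta=c+(1-c)p$ satisfies $\theta^n\ge\lambda$. Let $a_q=\sin(q\pi/n)$. We shall use the identities

$$\frac2n\sum_{q=1}^{n-1}a_q^2=1,\qquad\frac2n\sum_{q=2}^{n-1}a_qa_{q-1}=c. \tag{14}$$

The second follows from the first and from $a_{q-1}+a_{q+1}=2ca_q$.

We specify $\pi$ by unnormalized weights $w$. A *line in direction $i$* is a maximal set of states that agree outside coordinate $i$. Lines in different directions are regarded as distinct. Update $i$ picks a point of the current line in direction $i$, with probability proportional to its weight. Coordinates are indexed modulo $n$, and $[j]\in\{0,\dots,n-1\}$ is the residue of $j$.

*Step 1: an infinite model.* Let $\mathcal M$ be the set of $n\times n$ integer matrices with zero diagonal whose vector of column sums is either zero or a standard basis vector. In the first case we call the matrix *balanced*. The $n$ coordinates of a matrix are its rows. Let $E_{ij}$ denote the matrix units, and set

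$$b_{ij}=\frac{1-p}{p}\cdot\frac2n\,a_{[j-i]}^2,\qquad w(x)=\prod_{i\ne j}b_{ij}^{\,x_{ij}},\qquad u(x)=\sum_{i\ne j}[j-i]\,x_{ij}.$$

A change to row $i$ is determined by its effect on the column sums, and it cannot alter the $i$'th column sum. The lines of $\mathcal M$ in direction $i$ are therefore the sets

$$\ell_i(y)=\{y\}\cup\{y+E_{ij}:j\ne i\},\qquad y\text{ balanced},$$

together with the single matrices whose $i$'th column sum is 1. On $\ell_i(y)$ we have $u(y)\le u\le u(y)+n-1$.

By (14), the line $\ell_i(y)$ has weight $w(y)/p$. An update on it picks $y$ with probability $p$, and the next line is then $\ell_{i+1}(y)$. It picks $y+E_{i,i+q}$ with probability $(1-p)\frac2na_q^2$, for $1\le q\le n-1$. If $q\ge2$, the next line is then $\ell_{i+1}(y')$, where

$$y'=y+E_{i,i+q}-E_{i+1,i+q},\qquad u(y')=u(y)+1,\qquad\frac{w(y')}{w(y)}=\frac{a_q^2}{a_{q-1}^2}.$$

Start from the zero matrix $x_0$. As long as $q=1$ is not chosen, the successive updates define a walk $Y_0=0,Y_1,Y_2,\dots$ on the balanced matrices.

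Compare this with a second walk, which stands still with probability $p/\theta$ and makes the move $q\in\{2,\dots,n-1\}$ with probability $(1-p)\frac2na_qa_{q-1}/\theta$. These probabilities sum to 1 by (14). The probability of a path of length $m$ under the first walk is $\theta^m\sqrt{w(Y_m)}$ times its probability under the second.

Under the second walk, the increments of $\log w(Y_t)$ are independent, identically distributed and bounded. They are also symmetric, as is seen by exchanging $q$ with $n+1-q$. By Kolmogorov's maximal inequality there is $D_0$, independent of $m$, such that $\max_{t\le m}|\log w(Y_t)|\le D_0\sqrt m$ with probability at least $1/2$.

Take $m=nk$. Let $\mathcal Y$ be the set of balanced matrices with all entries in $[-m,m]$ and with $|\log w|\le D_0\sqrt m$. Then the first walk survives $m$ updates and stays in $\mathcal Y$ with probability at least

$$\tfrac12\,\theta^m\,e^{-D_0\sqrt m/2}. \tag{15}$$

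*Step 2: the finite sampler.* Call $\ell_i(y)$ an *inner line* if $y\in\mathcal Y$, and let $B$ be the union of the inner lines. Call every other line of the finite set $B$ an *exit line*. We attach to each exit line a separate path leading to $R$. Let $M\ge1$ be a constant, to be chosen below.

Let $\Xi$ be an exit line, in direction $j$. Pick $z_0\in\Xi$, and pick $J$ with $2n\le J<3n$ and $j+J\equiv1\pmod n$. For $t=1,\dots,J$, obtain $z_t$ from $z_{t-1}$ by overwriting coordinate $j+t-1$. For $t\le J-n+1$ write a new symbol, which is written at no other step of any path. In the last $n-1$ steps, which concern coordinates $2,\dots,n$, write $\star$. Then $z_J\in R$.

Give $z_t$ the weight $M^tw(\Xi)$, for $1\le t\le J$. The state space consists of $B$ and all these new states.

We now list the lines of this space. For $1<t<J$, the state $z_t$ contains at least two new symbols, so it shares no line with a state outside its own path. The states $z_1$ and $z_J$ contain one new symbol each, so they can share such a line only in directions $j$ and $1$ respectively. Non-consecutive states of a path differ in at least two coordinates.

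The inner lines are therefore unchanged. The remaining lines are $R$, in direction 1, and the following lines for each path:

- $\Xi_0=\Xi\cup\{z_1\}$, in direction $j$;
- $\Xi_t=\{z_t,z_{t+1}\}$, in direction $j+t$, for $1\le t<J$;
- the singleton $\{z_t\}$, in direction $j+t-1-q$, for $1\le t\le J$ and $1\le q\le n-2$.

Since $B$ is disjoint from $R$, the bound (15) gives (iii).

The set $\mathcal Y$ has at most $(2m+1)^{n^2}$ elements, so $w(B)\le e^{O(\sqrt m)}$. Each point of $B$ lies on at most $n$ exit lines, so the paths have total weight at most $3n^2M^{3n}w(B)$. Since $w(x_0)=1$, this gives (ii), provided that $M$ does not depend on $k$.

*Step 3: the tail of $T$.* The lines used by successive updates form a Markov chain. We give each line other than $R$ a height $U$. For an inner line, $U(\ell_i(y))=u(y)$. Along a path, $U(\Xi_t)=1+t+\max_\Xi u$. The singleton $\{z_t\}$ in direction $j+t-1-q$ has height $U(\Xi_{t-1})-q$.

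From an inner line, the height is unchanged with probability $p$, and otherwise it rises by at least 1. From a singleton it rises by 1.

From $\Xi_t$, the update picks $z_{t+1}$ with probability $M/(M+1)$. The next line is then $R$ or is one unit higher. With the remaining probability the height falls by at most $2n$. Indeed, it falls by $n-1$ if $t\ge1$. If $t=0$, the point $x\in\Xi$ that is picked has $u(x)\ge U(\Xi_0)-n$, and the next line has height at least $u(x)-(n-1)$.

Let $0<\eta<1$, and consider the function equal to $0$ at the line $R$ and to $\eta^U$ at every other line. From any line other than $R$, one update multiplies its expected value by at most

$$\gamma=p+\eta+\eta^{-2n}/M .$$

Choose $\eta$, and then $M$, so that $\gamma<\beta^{-1/n}$. These choices do not depend on $k$.

There are finitely many lines, so the first $t$ lines all differ from $R$ with probability $O(\gamma^t)$. If $T>l$, then the first $nl$ lines all differ from $R$. Hence $\mathbf P_x(T>l)=O(\gamma^{nl})$, which gives (i). ∎

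**Proof of Theorem 10.** We may assume that $r>1/\alpha$. Choose $\lambda$ with $r<\lambda<\rho_n(\alpha)$, and then $\xi$ with $1/\lambda<\xi<1/r$. Take the sampler of Lemma 9, with $\beta=\alpha$, and set

$$G(z)=\sum_{j\ge0}\mathbf P_Q(T>j)\,z^j,\qquad\text{so that}\qquad1-E_Q(z^T)=(1-z)G(z).$$

The function $G$ is analytic for $|z|<1/r$, and $G(0)=1$. By (3), $\mathbf P_\pi(T=j+1)=\mu^{-1}\mathbf P_Q(T>j)$. Hence

$$G(\xi)\ \ge\ E_\pi(\xi^{T-1})\ \ge\ \xi^k\,\mathbf P_\pi(T>k)\ \ge\ (\xi\lambda)^k\,e^{-2D\sqrt k},$$

which tends to infinity with $k$.

Suppose that $G$ takes no value in $(-\infty,0]$ on the disc $|z|<1/r$. Then $\operatorname{Re}\sqrt G$ is a positive harmonic function there. Harnack's inequality gives $\sqrt{G(\xi)}\le(1+r\xi)/(1-r\xi)$, which is false for large $k$. Fix such a $k$. There are then $z_0$ with $0<|z_0|<1/r$, and $a\ge0$, such that $G(z_0)=-a$.

If $a>0$, add one state $o=(\circ,\star,\dots,\star)$, where $\circ$ is a new symbol, and give it $a$ times the total weight of the old set $R$. A sweep from $R$ now ends at $o\in R$ with probability $a/(1+a)$, and otherwise proceeds as before. Sweeps from outside $R$ are unaffected. So $(**)$ still holds, and $G$ is replaced by $(a+G)/(1+a)$.

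The new function vanishes at $z_0$ and is positive at 1. Thus $\zeta=1/z_0$ satisfies $E_Q(\zeta^{-T})=1$, with $\zeta\ne1$ and $|\zeta|>r$.

As in (11), the function $g(x)=E_x(\zeta^{-T})$ has $Pg=\zeta g$ and $Q(g)=1$. Since $\zeta\ne1$, we have $\pi(g)=0$. Therefore

$$|\zeta|^k=|QP^k(g)-\pi(g)|\ \le\ 2\max|g|\;\|QP^k-\pi\|_{\rm var}$$

for every $k$. ∎

**Proof of Theorem 11.** Choose $\beta>\alpha$ and $\lambda$ with $r<\lambda<\rho_n(\beta)$. For each $k\ge1$ take the sampler of Lemma 9. Call its state space $A_k$, its stationary distribution $\pi_k$, and its distinguished state $x_k$. Let $q_k=\lambda^ke^{-D\sqrt k}$.

Relabel the symbols so that different $A_k$ share only $\star$. Let $\pi$ be proportional to $\sum_k\delta_k\pi_k$ plus a unit mass at a new state $o=(\circ,\star,\dots,\star)$. The only line that joins different pieces is $R$. Hence $W(x)=E_x(\beta^T)$ is bounded on each $A_k$ and does not depend on the numbers $\delta_k$.

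Put $\delta=\alpha^{-1}-\beta^{-1}$, and choose $\delta_k>0$ so that

$$\sum_k\delta_k\max_{A_k}W\le\delta\qquad\text{and}\qquad\delta_k\le q_k/2 .$$

Both $\pi(A_k)$ and $Q(A_k)$ are at most $\delta_k$. So $\pi(W)$ and $Q(W)$ are finite, and $(**)$ holds.

Define the seminorm $|g|_W=\sup_x|g(x)-g(o)|/W(x)$, and suppose that $g(o)=0$. For $x\in R$ we have $Pg(x)=Pg(o)$. For $x\notin R$ we have $PW(x)=\beta^{-1}W(x)$, and so

$$|Pg(x)-Pg(o)|\ \le\ \big(\beta^{-1}W(x)+\delta\big)\,|g|_W\ \le\ \alpha^{-1}W(x)\,|g|_W .$$

Thus $|Pg|_W\le\alpha^{-1}|g|_W$ for all $g$. Since $|P^kg(x)-\pi(g)|\le(W(x)+\pi(W))\,|P^kg|_W$, this gives (4).

A root $\zeta\ne1$ with $|\zeta|>1/\alpha$ would give, as in (11), a non-constant function $g$ with $|g|\le W$ and $Pg=\zeta g$. The contraction just proved excludes this.

Finally, let $g=1_{A_k}-\pi(A_k)$. Then $\|g\|^2\le\pi(A_k)$, and $P^kg(x_k)\ge q_k/2$ by Lemma 9 (iii). By Lemma 9 (ii),

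$$\|P^k\|_0\ \ge\ \frac{q_k}2\sqrt{\frac{\pi(x_k)}{\pi(A_k)}}\ \ge\ \tfrac12\,\lambda^k\,e^{-3D\sqrt k/2}.$$

Hence $r(P)\ge\lambda>r$. ∎

**Proof of Theorem 12.** Suppose that $r(P)>\rho_n(\alpha)$. A spectral point of largest modulus is an approximate eigenvalue. So there are $\zeta$ with $|\zeta|=r(P)$, and unit vectors $g_t$ of mean zero, such that $\|Pg_t-\zeta g_t\|\to0$.

Let $1<\beta<\alpha$. By (4), for some $m\ge1$ we have $P^mW\le\beta^{-m}W+\pi(W)$ almost everywhere. The integrable function $h=\sum_{j=0}^{m-1}\beta^jP^jW$ then satisfies $h\ge W$ and

$$Ph=\beta^{-1}\big(h-W+\beta^mP^mW\big)\ \le\ \beta^{-1}h+\beta^{m-1}\pi(W).$$

By (4), the measure $|P^k(x,\cdot)-\pi|$ has total mass at most $CW(x)\alpha^{-k}$. The Cauchy–Schwarz inequality for this measure gives

$$|P^kg_t|^2\ \le\ C\,W\,\alpha^{-k}\big(P^k(|g_t|^2)+1\big).$$

Therefore, for all $d$ and $k$,

$$\limsup_t\|1_{\{h\le d\}}\,g_t\|\ \le\ (|\zeta|\sqrt\alpha)^{-k}\sqrt{2Cd}.$$

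By (1), the right side tends to zero as $k\to\infty$. Lemma 4 now gives $|\zeta|\le\rho_n(\beta)$, and letting $\beta\uparrow\alpha$ gives a contradiction. The statement about the supremum follows from Theorem 11. ∎
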